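# A Short Analysis of the Log-Frequency Sketch without Variances

Claude

*Autonomous unpublished manuscript*

## Abstract

The Log-Frequency Sketch of Talbot [2009] counts many objects at once by writing approximate counters in unary into one shared bit array. Its main theorem says that the relative error of an estimate is bounded independently of the frequency. The published argument is an outline based on an approximate bias calculation and a variance estimate. We give a short, complete proof that needs neither: we bound the mean of the estimate and the mean of its reciprocal. We assume fully random hash functions and a data set fixed in advance. The proof covers every base for which the algorithm's correction factor is finite. It excludes only the event that the array fills beyond its design density, which is exponentially unlikely with constant space per object on power-law data.

## 1 Introduction

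Counters that share their bits are small but awkward to analyse. In the Log-Frequency Sketch (Algorithm D of Talbot [2009]), one increment may carry a counter across several bits that are already set. A counter may also advance while other objects are being observed, and both effects grow as the array fills.

The main theorem of that paper, its Theorem 3, states that the relative error is nevertheless bounded by a constant independent of the frequency. The outlined proof approximates the bias of an update by averaging over three random variables at a fixed array density. It then asserts a quadratic variance and applies Chebyshev's inequality. To complete it, one would have to follow a second moment through a changing array, and for some admissible parameters that moment is infinite.

We replace this route by two one-step calculations. First, once the estimate is divided by the algorithm's correction factor at the current density, its mean is unaffected by other objects. Second, other objects can only decrease the *reciprocal* of the estimate, so its mean is controlled by Jensen's inequality. Markov's inequality then bounds both tails.

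For fully random hash functions and a fixed data set we obtain the three guarantees announced by Talbot.

(i) (*Error*) Outside the event that the array overfills, the expected ratio of estimate to frequency is bounded by a constant, and so is the expected inverse ratio (Theorem 1).

(ii) (*Space*) On power-law data with $n$ distinct objects, $O(n)$ bits make that event have probability at most $2^{-n}$ (Theorem 3).

(iii) (*Time*) An update makes a constant expected number of probes (Theorem 4).

If the correction factor tracks the current density, the same two calculations give an $(\epsilon,\delta)$-approximation for frequencies above a constant threshold. Repeating each observation a constant number of times removes the threshold (Theorem 2).

Section 2 fixes the model and Section 3 discusses earlier work. Section 4 describes the sketch and Section 5 proves the guarantees. Section 6 explains the restrictions above by example, and Section 7 concludes.

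## 2 Problem Statement

A data set $D$ is a finite sequence of objects from a universe $U$. Object $x$ occurs $F(x)$ times, the support is $S=\{x:F(x)\ge1\}$, and $n=|S|$. After one pass over $D$ we must return an estimate $\hat F(x)$ for any $x\in S$.

### 2.1 Randomness

The sketch uses an array $B$ of $m$ bits, initially zero, and hash functions $h_1,h_2,\ldots:U\to[m]$. It draws one uniform variate in $(0,1)$ per observation. All hash values are uniform, and all hash values and variates are mutually independent. The data set and its order are arbitrary but fixed in advance. No power law is needed except to bound the space per object.

### 2.2 Measures of error

The relative error is $|\hat F(x)-F(x)|/F(x)$. We seek a constant bound on its expectation. Since the estimate $0$ meets such a bound, we also want $\hat F(x)$ to lie within a constant factor of $F(x)$ with probability close to one. An $(\epsilon,\delta)$-approximation asks for more: the relative error must be at most $\epsilon$ with probability at least $1-\delta$. Our bounds hold for each $x$ separately, so they need no assumption on the distribution of queries.

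## 3 Related Work

Approximate counting is due to Morris [1978] and was analysed in detail by Flajolet [1985]. Rosenkrantz [1987] treated it with martingales, Csűrös [2009] gave variance formulas for general update probabilities, and Nelson and Yu [2022] obtained sharp tail bounds from the waiting times between increments. These analyses concern a counter with its own register.

Talbot and Osborne [2007] stored logarithmic counts in unary in a Bloom filter [Bloom, 1970]. Talbot [2009] made this construction on-line, and Van Durme and Lall [2009] proposed a closely related counter. Tassarotti *et al.* [2019] bound the mean of approximate counters inside a Count-Min sketch, with an additive term that grows with $|D|$. The only earlier argument we know for the theorem considered here is Talbot's outline.

The algorithm, its correction factor $\beta$ and the argument for Theorem 4 are Talbot's. Lemma 1 applies the principle of deferred decisions [Motwani and Raghavan, 1995]. Our bound on the mean extends the usual martingale for Morris's counter. To bound the reciprocal, we use Jensen's inequality to turn a roughly quadratic expected decrease into linear growth of an inverse. This device is familiar from randomized coordinate descent [Nesterov, 2012]. We rely on none of these works' theorems.

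## 4 Counters in a Shared Bit Array

### 4.1 The sketch

Let $R(x)$ be the number of consecutive ones at the start of $B[h_1(x)],B[h_2(x)],\ldots$. Fix a base $b=1+a>1$. The estimate is $\hat F(x)=b^{R(x)}$.

Write $\rho$ for the current proportion of zeros in $B$. Talbot's correction factor is $\beta(\rho)=\sum_{j\ge0}\rho(1-\rho)^jb^j$. For $\rho>0$ it is finite exactly when $b(1-\rho)<1$, and then

$$\frac1{\beta(\rho)}=b-\frac a\rho,\qquad\text{equivalently}\qquad b\beta(\rho)-1=\frac{a\beta(\rho)}{\rho}.\tag{1}$$

Fix a design density $\rho_0\in(0,1)$ with $b(1-\rho_0)<1$, and put

$$\beta_0=\beta(\rho_0),\qquad c=b\beta_0-1.$$

The original description does not say whether $\beta$ is recomputed as $B$ fills, so we treat both readings. The *running* version uses $\tilde\beta=\beta(\rho)$, and keeps a count of the ones in $B$ for this purpose. The *frozen* version uses $\tilde\beta=\beta_0$.

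**The Log-Frequency Sketch (Algorithm D of Talbot [2009])**
Let $\Delta_r=1/((b\tilde\beta-1)b^r)$. On observing $x$:

(i) Draw $u$ uniformly from $(0,1)$ and start at $r=0$.

(ii) While $u\le\Delta_r$, probe $B[h_{r+1}(x)]$. If it is $0$, write a $1$ there and stop. Otherwise increase $r$ by one.

Since $\Delta_r$ decreases in $r$, the observation writes a bit with probability

$$p=\min\left\{1,\frac1{(b\tilde\beta-1)\,b^{R(x)}}\right\}.\tag{2}$$

We say that the array *overflows* if $\rho$ falls below $\rho_0$. We regard such a run as failed and make no further updates. Until then,

$$1\le\beta(\rho)\le\tilde\beta\le\beta_0.$$

Let $\eta$ be the probability of overflow, and let $\mathbb E^*$ denote expectation with failed runs contributing zero. Talbot takes the density of the array as given. We bound $\eta$ in Theorem 3.

### 4.2 The effect of one observation

Fix $x$, and write $R=R(x)$ and $Z=b^R$ for the current values. Call the cell $h_{R+1}(x)$ the *frontier*. It is one of the $z=\rho m$ zeros of $B$, and $Z$ changes only when it is filled.

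The *history* consists of the arrays and variates so far, all hash values of other objects, and the list $h_1(x),\ldots,h_R(x)$. Primes denote values after the next observation.

**Lemma 1.** *Condition on the history, and suppose that one more write would not cause overflow. An observation of $x$ fills the frontier with probability $p$ and otherwise changes nothing. A write by another object fills it with probability $1/z$. In either case, given that the frontier is filled,*

$$Z'=b^{1+J}Z,\qquad \Pr[J=j]=\rho'(1-\rho')^j\quad(j\ge0),\qquad \rho'=\frac{z-1}m.$$

*Proof.* Updates probe in index order and leave every probed cell equal to $1$. Hence no update has evaluated $h_i(x)$ for any $i>R$. The history therefore constrains these values only by requiring $h_{R+1}(x)$ to be a zero of $B$. So the frontier is uniform among the $z$ zeros, and the later values remain independent and uniform on $[m]$.

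The first claim is Eq. (2). The zero written by another object is determined by the history and the new variate, so it is the frontier with probability $1/z$. Finally, $J$ counts the ones that precede the first zero when $h_{R+2}(x),h_{R+3}(x),\ldots$ are read in the new array. □

## 5 On-line Guarantees

### 5.1 Bounded relative error

Define two more constants, which depend only on $b$ and $\rho_0$:

$$\mu=\frac ba,\qquad \lambda=\begin{cases}\beta_0+c&\text{in the running version,}\\ \mu c&\text{in the frozen version.}\end{cases}$$

Both are at least $1$. The next result is Talbot's Theorem 3 with explicit constants.

**Theorem 1.** *Let $b(1-\rho_0)<1$ and run either version of **Algorithm D**. For every $x\in S$, writing $f=F(x)$ and $\hat F=\hat F(x)$,*

$$\mathbb E^*[\hat F/f]\le2\beta_0,\qquad \mathbb E^*[f/\hat F]\le\lambda+\mu.$$

*Consequently $\mathbb E^*[\,|\hat F-f|/f\,]\le2\beta_0+1$, and for every $K\ge1$,*

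$$\Pr[\,f/K\le\hat F\le Kf\,]\ \ge\ 1-\eta-\frac{2\beta_0+\lambda+\mu}K.$$

*Proof.* We follow $M=Z/\beta(\rho)$ and $Y=1/Z$, setting both to zero from the moment of overflow. Both start at $1$.

*The mean.* Condition on the history. If overflow has occurred, or the next write would cause it, then $M'\le M$. Otherwise Lemma 1 applies. Since $\mathbb E[b^J]=\beta(\rho')$, the mean of $M'$ given that the frontier is filled is $bZ$. By Eq. (1), a write by another object therefore gives $M'$ the mean

$$\frac1z\,bZ+\frac{z-1}z\left(b-\frac{am}{z-1}\right)Z=\left(b-\frac{am}z\right)Z=M.\tag{3}$$

By Eq. (2), an observation of $x$ increases $M$ on average by

$$p\,(bZ-M)=\frac{p\,(b\beta(\rho)-1)Z}{\beta(\rho)}\le1.\tag{4}$$

The final value of $M$ thus has mean at most $f+1$, and so

$$\mathbb E^*[\hat F]\le\beta_0(f+1)\le 2\beta_0f.\tag{5}$$

*The reciprocal.* No observation increases $Y$. A write by $x$ either sends $Y$ to zero by overflow or multiplies it by a factor of mean

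$$\mathbb E[b^{-1-J}]=\frac{\rho'}{a+\rho'}\le1-\frac a{a+\rho}.$$

So an observation of $x$ removes on average at least a fraction $pa/(a+\rho)$ of $Y$. By Eq. (2),

$$\frac{a+\rho}{pa}\le\left(1+\frac\rho a\right)\bigl(1+(b\tilde\beta-1)Z\bigr)\le\mu+\lambda Z.$$

Here we used $1+\rho/a\le\mu$. In the running version we also used Eq. (1), which gives $(1+\rho/a)(b\tilde\beta-1)=(b\tilde\beta-1)+\tilde\beta\le c+\beta_0$. Hence, at an observation of $x$,

$$\mathbb E[Y'\mid\text{history}]\le Y-\frac{Y^2}{\lambda+\mu Y}.$$

This also holds after overflow, when $Y=0$.

Put $v=1/\mathbb E[Y]$. We may assume that $v$ stays finite, since otherwise $\mathbb E^*[1/\hat F]=0$. The function $y^2/(\lambda+\mu y)$ is convex for $y\ge0$, so Jensen's inequality gives

$$\frac1{v'}\le\frac{1-s}v\le\frac{e^{-s}}v,\qquad\text{where } s=\frac1{\lambda v+\mu}.$$

Thus $v$ grows by at least $sv$ and $\ln v$ by at least $s$. It follows that $\lambda v+\mu\ln v$ grows by at least $1$ at each observation of $x$. It never decreases and starts at $\lambda$, so at the end

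$$\lambda(v-1)+\mu\ln v\ge f,\qquad v=1/\mathbb E^*[1/\hat F].\tag{6}$$

Since $\ln v\le v-1$, we get $f/v\le\lambda+\mu$.

The two consequences follow from $|\hat F-f|\le\hat F+f$ and from Markov's inequality applied to $\hat F/f$ and $f/\hat F$. □

Talbot's calculation idealizes the array: $\rho$ is constant, and each bit of a counter is independently a false positive with probability $1-\rho$. In that model our proof is shorter still, because Eq. (3), overflow and the proof of Lemma 1 all disappear. The rest applies with $\rho'=\rho=\rho_0$, starting from $Z=b^J$, for which $\mathbb E[M]=1$ and $v\ge1$.

### 5.2 An $(\epsilon,\delta)$-approximation

Eq. (5) bounds the arithmetic mean of $\hat F$ from above, and Eq. (6) bounds its harmonic mean from below. When these two means are close, $\hat F$ must be concentrated.

For any $\rho_0$, we can give $c$ any positive value by taking $b=(1+c)/(1+c(1-\rho_0))$. Let $f_0$ be the least integer $f_0\ge3$ with $\mu\ln f_0\le cf_0$. It depends only on $b$ and $\rho_0$.

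**Theorem 2.** *Let $\epsilon,\delta\in(0,1)$, and use the running version with $\eta\le c\le\epsilon^2\delta/20$. If $F(x)\ge f_0$, then*

$$\Pr[\,|\hat F(x)-F(x)|\le\epsilon F(x)\,]\ge1-\delta.$$

*If every observation is processed $f_0$ times and estimates are divided by $f_0$, the same holds for all $x\in S$, with $\eta$ referring to the repeated data set.*

*Proof.* Let $f=F(x)\ge f_0$ and $X=\hat F(x)/f$. Since $(\ln f)/f$ decreases for $f\ge3$, we have $1\le\mu\ln f\le cf$. Also $\beta_0\le1+c$ and $\lambda\le1+2c$.

Eq. (5) gives $\mathbb E^*[X]\le(1+c)^2\le1+3c$. Next, $\lambda v\ge(1-c)f$: this is immediate if $v>f$ and follows from Eq. (6) otherwise. So $\mathbb E^*[1/X]\le(1+2c)/(1-c)\le1+4c$. Adding the two bounds,

$$\mathbb E^*\!\left[\frac{(X-1)^2}X\right]=\mathbb E^*[X]+\mathbb E^*[1/X]-2(1-\eta)\le9c.$$

If $|X-1|>\epsilon$, then $(X-1)^2/X\ge\epsilon^2/2$. By Markov's inequality, the failure probability is at most $\eta+18c/\epsilon^2\le\delta$. Repetition multiplies every frequency by $f_0$, which gives the last claim. □

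### 5.3 Space and time

**Theorem 3.** *For either version and any $\eta_0\in(0,1)$, the probability of overflow is at most $\eta_0$ provided that*

$$(1-\rho_0)\,m\ \ge\ \sum_{x\in S}\log_b(1+F(x))+\log_b(1/\eta_0).$$

*Proof.* Let $W_x$ count the bits written by $x$ so far, and let $N_x$ count its observations still to come. Then $W_x\le R(x)$, so Eq. (2) gives $p\le1/(ab^{W_x})$.

Condition on all hash values and past variates. An observation of $x$ raises $b^{W_x}$ on average by at most $1$ and lowers $N_x$ by $1$. It changes no other factor of $\prod_{y\in S}(b^{W_y}+N_y)$, so the mean of this product never increases. The final number $W$ of ones therefore satisfies

$$\mathbb E[b^W]\le\prod_{x\in S}(1+F(x)).$$

Overflow means $W>(1-\rho_0)m$, and Markov's inequality finishes the proof. □

Let $\gamma$ be the average of $\ln F(x)$ over $S$. Theorem 3 gives $\eta\le2^{-n}$ as soon as

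$$\frac mn\ge\frac{\gamma+2\ln2}{(1-\rho_0)\ln b}.$$

Under a power law, the proportion of objects in $S$ with $F(x)\ge t$ is at most $Ct^{-\alpha}$ for constants $C,\alpha>0$. Then $\gamma\le\int_1^\infty Ct^{-\alpha-1}\,dt=C/\alpha$, so the space per object is constant. For Theorem 2, take $\eta_0=c$. Repetition replaces $\gamma$ by $\gamma+\ln f_0$, so the space per object remains constant for fixed $\epsilon$ and $\delta$.

For completeness we include Talbot's bound on the update time.

**Theorem 4.** *Either version makes at most $1+1/(b-1)^2$ probes per update in expectation.*

*Proof.* Probe number $r+1$ requires $u\le\Delta_r\le1/(ab^r)$. The expected number of probes is therefore at most $1+\sum_{r\ge1}1/(ab^r)=1+1/a^2$. □

## 6 Examples

**The variance can be infinite.** In the idealized model, take $\rho=1/2$ and $b=3/2$. Then $b(1-\rho)=3/4$, so the algorithm is defined and Theorem 1 applies. But $b^2(1-\rho)=9/8$, so $\mathbb E[b^{2J}]=\infty$ and the estimate has infinite variance. Chebyshev's inequality therefore cannot cover all admissible parameters.

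**Some condition on the density is needed.** Suppose $|D|\ge m$ and the frozen version is allowed to continue after overflow. With positive probability each of the first $m$ observations writes a bit. The array is then full and no query terminates.

**Theorem 2 needs the running version.** Use the frozen version, and let the $f<m$ observations of $x$ come first. While they are processed, $\rho\ge1-f/m$. By Eqs. (1) and (2), the increase in Eq. (4) is at most $a/(c\rho)=\rho_0/(\beta_0\rho)$. Whatever data follow,

$$\mathbb E^*[\hat F]\le\beta_0+\frac{\rho_0f}{1-f/m}.$$

For $1\ll f\ll m$ this is about $\rho_0f$, however close $b$ is to $1$. So the frozen version achieves a constant factor but is not unbiased.

**Theorem 2 needs a threshold or repetition.** Since $p\le1$, the increase in Eq. (4) is also at most $cM$. Hence $\mathbb E^*[\hat F]\le\beta_0(1+c)^f\le(1+c)^{f+1}$. For $f=2$ this tends to $1$ as $c\to0$. Talbot's outline can be read as promising that a small enough base gives arbitrarily small error at every frequency. That stronger statement is false for the unmodified algorithm.

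## 7 Conclusions

With fully random hashing and an array that does not overflow, the bounded relative error of the Log-Frequency Sketch follows from the one-step behaviour of $Z/\beta(\rho)$ and $1/Z$. Other objects preserve the first on average and can only lower the second, so neither a variance nor a fixed-density approximation is needed. We have not analysed hash functions of limited independence, or the integer codebook used in Talbot's experiments.
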